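\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\SP}{\mathscr{P}}
\newcommand{\SK}{\mathscr{K}}
\newcommand{\calN}{\mathcal{N}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tv}{tv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Sharp Stability of Polynomial Conditional Expectations\\in Scalar Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y=X+N$, with $N$ standard normal and independent of $X$. Let $\Delta_n$ be the amount by which the mean-square error of the best polynomial estimator of degree at most $n$ exceeds the minimum mean-square error. Alghamdi and Calmon proved that $\Delta_n=0$ forces $\Delta_1=0$. We determine how stable this implication is. Among centered inputs with variance $s>0$ and sixth moment at most a fixed $B>15s^3$, the infimum of $\Delta_n$ subject to $\Delta_1\ge\delta$ is $\exp(-\Theta(1/\delta+\sqrt{n/\delta}))$, uniformly over $n\ge2$ and small $\delta$. In particular, a quadratic estimator can be exponentially closer to optimal than the best linear one. We also find the exact exponent in two regimes as $\delta\to0$. For $n=2$ and $s\ge2$, it is asymptotic to $1/(3(1+s)\delta)$. For $n\delta\to\infty$ and every $s$, it is asymptotic to $\pi s\tanh(u/2)\sqrt{2n/\delta}$, where $u>0$ solves $\sinh(u)/u=1+1/s$. The inputs that approach these limits are reweightings of a truncated Airy function and of binomial distributions, respectively.
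\end{abstract}

\section{Introduction}

We study how much a polynomial estimator can gain over the linear estimator in the channel
\begin{equation}
Y=X+N,
\end{equation}
where the noise $N\sim\calN(0,1)$ is independent of the input $X$. Restricting the estimator to the set $\SP_n$ of real polynomials of degree at most $n$ raises the error above the minimum mean-square error (MMSE) by the gap
\begin{equation}\label{gap}
\Delta_{n,X}:=\min_{q\in\SP_n}\BE\left[\left(\BE[X\mid Y]-q(Y)\right)^2\right].
\end{equation}
Alghamdi and Calmon \cite[Theorem 1]{AC} showed that a polynomial conditional expectation has degree at most one. Thus $\Delta_{n,X}$ vanishes only if $\Delta_{1,X}$ does, in which case $X$ is Gaussian or constant. This leaves open what happens when $\Delta_{n,X}$ is merely small. We ask:
\begin{enumerate}[label=\textbf{(Q\arabic*)}]
\item If the linear estimator misses the MMSE by at least $\delta$, how close can an estimator of degree $n$ come? \label{q1}
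\item Which inputs benefit the most from raising the degree? \label{q2}
\end{enumerate}
We work in a class $\SK$ of centered inputs with variance $s$ and bounded sixth moment (Definition~\ref{class}), and we measure the largest possible gain by
\begin{equation}\label{Lam}
\Lambda_n(\delta):=\sup\left\{\log\frac1{\Delta_{n,X}}~;~X\in\SK,~\Delta_{1,X}\ge\delta\right\}.
\end{equation}

Our answer to \ref{q1} is Theorem~\ref{main}: for all $n\ge2$ and all small $\delta$,
\begin{equation}\label{order}
\Lambda_n(\delta)=\Theta\left(\frac1\delta+\sqrt{\frac n\delta}\right),
\end{equation}
with constants that depend only on $\SK$. So a nearly polynomial conditional expectation is nearly linear, but only in a logarithmic sense. For a fixed $n\ge2$, the best possible conclusion is $\Delta_{1,X}=O(1/\log(1/\Delta_{n,X}))$. The same order \eqref{order} holds if non-Gaussianity is measured by the squared total variation distance between $Y$ and a Gaussian.

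The upper bound in \eqref{order} also limits the approximation theorem of \cite[Theorem 3]{AC}, which gives superpolynomial decay of $\Delta_{n,X}$ for a class of compactly supported inputs. For no non-constant input in that class can the decay be faster than $e^{-C_X\sqrt n}$.

We answer \ref{q2} by finding the exact constant in \eqref{order} in two regimes. Theorem~\ref{quad} shows that, for $s\ge2$,
\begin{equation}\label{c2}
\Lambda_2(\delta)\sim\frac1{3(1+s)\delta}\qquad\text{as }\delta\to0.
\end{equation}
The inputs that attain this rate have compactly supported densities built from the Airy function. Theorem~\ref{high} shows that, for every $s>0$,
\begin{equation}\label{cinf}
\Lambda_n(\delta)\sim\pi s\tanh\left(\frac{u_s}2\right)\sqrt{\frac{2n}\delta}\qquad\text{as }\delta\to0\text{ and }n\delta\to\infty,
\end{equation}
where $u_s$ is the positive root of
\begin{equation}\label{us}
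\frac{\sinh u_s}{u_s}=1+\frac1s.
\end{equation}
This rate is approached by centered and rescaled binomial distributions, reweighted by $e^{x^2/2}$, whose success probability tends to $1/(1+e^{u_s})$. In the remaining cases ($n=2$ with $s<2$, and $3\le n=O(1/\delta)$) we obtain the order \eqref{order} but not the constant.

The characterization in \cite{AC}, which is developed further in \cite{AC2}, is qualitative. The stability results for Gaussian channels that we know of concern $n=1$. Calmon, Polyanskiy, and Wu \cite{CPW} proved that a small $\Delta_{1,X}$ makes $X$ nearly Gaussian in Kolmogorov--Smirnov distance, and Barnes and Dytso \cite{BD} treat nearly linear conditional means and medians. We know of no earlier lower bound on $\Delta_{n,X}$ in terms of $\Delta_{1,X}$ for $n\ge2$, and of no example with an exponential separation between the two.

Our proofs pass through the complex zeros of the output density. The link between analyticity in a strip and root-exponential decay of Hermite coefficients is due to Hille \cite{Hille}. For a fixed non-Gaussian input whose density is comparable to the Gaussian one, Miyatake \cite[Appendix B.3]{Miy} used the existence of a complex zero to rule out geometric decay of the Hermite coefficients of the score. Lemma~\ref{zero} below is a quantitative form of this obstruction that is uniform in the input.

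The proof in \cite{AC} rests on Marcinkiewicz's theorem, whose own stability has been studied, e.g., by Golinskii \cite{Gol}. Michelen and Sahasrabudhe \cite{MS} and Eremenko and Fryntov \cite{EF} showed that, under a growth condition, a wide zero-free strip forces approximate normality. Their bounds hold up to absolute constants. We borrow the reflection argument of \cite[Lemma 1]{EF}. To reach the exact constant in \eqref{cinf}, we run it on the whole strip instead of half of it, and we then solve an extremal problem whose solution is the equality case of the Kearns--Saul inequality \cite{KS,BK}.

\subsection{Notation}

For a random variable $Z$ we write $\|Z\|_r=\BE[|Z|^r]^{1/r}$. The standard normal density is $\varphi$. Given an input $X$, we write $p$ for the density of $Y$, and we set $f(y):=\BE[X\mid Y=y]$. The function
\[
M(z):=\BE\left[e^{zX-X^2/2}\right]
\]
is entire, and on the real line
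\begin{equation}\label{tweedie}
p=\varphi M,\qquad f=\frac{M'}M,\qquad \frac{p'(y)}{p(y)}=f(y)-y.
\end{equation}
For a sequence of inputs $X_j$, the corresponding objects are $Y_j,p_j,f_j,M_j$. We let $\tv(X)$ denote the total variation distance between $Y$ and the Gaussian with the same mean and variance as $Y$.

The minimum in \eqref{gap} is attained by the orthogonal projection of $f(Y)$ onto the square-integrable variables $q(Y)$ with $q\in\SP_n$. Both $\Delta_{n,X}$ and $\tv(X)$ are unchanged when $X$ is translated or reflected.

\subsection{Assumptions}

Throughout, we fix $s>0$ and $B>15s^3$, and we set $v:=1+s$. Constants may depend on $s$ and $B$, and may change from line to line. Note that $15s^3$ is the sixth moment of $\calN(0,s)$.

\begin{definition}\label{class}
The class $\SK$ consists of all $X$ with $\BE[X]=0$, $\BE[X^2]=s$, and $\BE[X^6]\le B$.
\end{definition}

Some condition beyond the variance is necessary (Remark~\ref{need}). For $X\in\SK$, the best linear estimator is $sY/v$. Moreover, Jensen's inequality and $xX-X^2/2\le x^2/2$ give, for real $x$ and $y$,
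\begin{equation}\label{basic}
|M(x+iy)|\le M(x),\qquad e^{-s/2}\le M(x)\le e^{x^2/2},\qquad |M'(x+iy)|\le\sqrt s\,e^{x^2/2}.
\end{equation}
In particular, $p\ge e^{-s/2}\varphi$ and $|f(0)|\le\sqrt s\,e^{s/2}$.

\section{Nearly Polynomial Conditional Expectation}

We first bound every gap $\Delta_{n,X}$ from below in terms of $\Delta_{1,X}$. There are two steps. A linear gap $\delta$ forces $M$ to vanish within distance $O(\delta^{-1/2})$ of the origin. Such a zero is a pole of $f$, and the next lemma shows that it keeps $f$ away from $\SP_n$.

\begin{lemma}\label{zero}
For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. If $X\in\SK$, $M(z_0)=0$, and $\rho\ge\max(1,|z_0|)$, then for every $n\ge1$
\[
\frac12\log\frac1{\Delta_{n,X}}\le\left(|\im z_0|+\eta\rho\right)\sqrt n+C_\eta\rho^2.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{appzero}.
\end{proof}

\begin{theorem}\label{ineq}
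There is a constant $C$ such that, for every $X\in\SK$ with $\Delta_{1,X}>0$ and every $n\ge1$,
\[
\Delta_{n,X}\ge\exp\left(-\frac C{\Delta_{1,X}}-C\sqrt{\frac n{\Delta_{1,X}}}\right).
\]
\end{theorem}
\begin{proof}
Suppose that $M$ has no zero in the disc $|z|<R$, where $R\ge1$. Let $K=\log M$ there, with $K(0)$ real. By \eqref{basic}, $\re K\le R^2/2$ and $|K(0)|\le s/2$. The Borel--Carath\'eodory inequality gives $|K|\le CR^2$ on $|z|\le3R/4$. Since $f=K'$, Cauchy's estimates give $|f'|\le C$ and $|f''|\le C/R$ on $[-R/2,R/2]$.

Use Taylor's theorem when $|Y|\le R/2$, and use $1\le4Y^2/R^2$ otherwise. This yields
\[
\Delta_{1,X}\le\BE\left[(f(Y)-f(0)-f'(0)Y)^2\right]\le\frac C{R^2}\,\BE\left[Y^4+(f(Y)^2+1+Y^2)Y^2\right]\le\frac{C_1}{R^2},
\]
where the last step uses $\|f(Y)\|_4\le\|X\|_4$.

Consequently, $M$ has a zero of modulus less than $\rho:=\max(1,2\sqrt{C_1/\Delta_{1,X}})$. As $\Delta_{1,X}\le s$, we have $\rho\le C/\sqrt{\Delta_{1,X}}$. Lemma~\ref{zero} with $\eta=1/2$ completes the proof.
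\end{proof}

\begin{remark}\label{need}
No such inequality holds under a variance constraint alone. Let $X=a$ with probability $\epsilon$ and $X=0$ otherwise, where $a^2\epsilon(1-\epsilon)=s$ and $\epsilon\to0$. The estimator $Y^2/a$ has mean-square error $O(a^{-2})$. Hence the MMSE and $\Delta_{2,X}$ tend to $0$, while $\Delta_{1,X}\to s/v$.
\end{remark}

\section{Quadratic Estimators}

The term $1/\Delta_{1,X}$ in Theorem~\ref{ineq} is already needed in degree two.

\begin{theorem}\label{quad}
For every $s>0$,
\[
0<\liminf_{\delta\to0}\delta\Lambda_2(\delta)\le\limsup_{\delta\to0}\delta\Lambda_2(\delta)\le\frac1{3(1+s)}.
\]
If $s\ge2$, then $\delta\Lambda_2(\delta)\to1/(3(1+s))$ as $\delta\to0$.
\end{theorem}

An exactly quadratic $f$ would make $M$ the exponential of a cubic. The Airy function has a Laplace transform of this form, but it changes sign. Truncating it to an interval on which it is positive gives the following inputs.

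\begin{prop}\label{airy}
There are constants $c_0,e_s>0$, with $e_s=1/(3v)$ if $s\ge2$, and inputs $X_\delta\in\SK$ with compactly supported densities, defined for all small $\delta$, such that $\Delta_{1,X_\delta}\ge\delta$, $\tv(X_\delta)^2\ge c_0\delta$, and
\[
\log\frac1{\Delta_{2,X_\delta}}\ge\frac{e_s-o(1)}\delta\qquad\text{as }\delta\to0.
\]
\end{prop}
\begin{proof}
See Appendix~\ref{appairy}.
\end{proof}

For the converse, we use a simple convergence criterion.

\begin{lemma}\label{conv}
Suppose that $\sup_j\BE[X_j^6]<\infty$ and that $f_j(y)\to a+by$ in $L^1$ of every bounded interval. Then $b<1$, and $p_j$ converges locally uniformly to the density of $\calN\big(\frac a{1-b},\frac1{1-b}\big)$. The first four moments of $Y_j$ converge to those of this law, and
\[
\min_{q\in\SP_1}\|Y_j^2-q(Y_j)\|_2^2\to\frac2{(1-b)^2}.
\]
\end{lemma}
\begin{proof}
By \eqref{tweedie}, $p_j(y)/p_j(0)\to\exp(ay-(1-b)y^2/2)$ locally uniformly. Since the $Y_j$ are tight, this limit is integrable and $p_j(0)$ tends to the reciprocal of its integral. The moments converge by uniform integrability. The displayed minimum is a continuous function of the first four moments, and for a Gaussian of variance $\sigma^2$ it equals $2\sigma^4$.
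\end{proof}

\begin{proof}[Proof of Theorem~\ref{quad}]
The lower bounds follow from Proposition~\ref{airy}. For the upper bound, let $X_j\in\SK$ satisfy $\Delta_{1,X_j}>0$ and $L_j:=\log(1/\Delta_{2,X_j})\to\infty$. It suffices to show that $\limsup_jL_j\Delta_{1,X_j}\le1/(3v)$.

Theorem~\ref{ineq} gives $\Delta_{1,X_j}\to0$. Since $p_j\ge e^{-s/2}\varphi$, we get $f_j(y)\to sy/v$ in $L^2(\varphi)$, so Lemma~\ref{conv} applies with $a=0$ and $b=s/v$. Let $q_j(y)=\alpha_j+\beta_jy+\gamma_jy^2$ be the best quadratic estimator. Its projection onto the linear estimators is $sY_j/v$, so
\begin{equation}\label{pyth}
\Delta_{1,X_j}-\Delta_{2,X_j}=\|q_j(Y_j)-sY_j/v\|_2^2=(2v^2+o(1))\gamma_j^2.
\end{equation}
Using $p_j\ge e^{-s/2}\varphi$ again, we see that $(\alpha_j,\beta_j,\gamma_j)\to(0,s/v,0)$. Because $L_j\Delta_{2,X_j}\to0$, equation \eqref{pyth} reduces the claim to
\begin{equation}\label{goal}
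\limsup_j\gamma_j^2L_j\le\frac1{6v^3}.
\end{equation}

We may discard the indices with $\gamma_j=0$ and, after reflecting $X_j$ if necessary, assume that $\gamma_j>0$. Put
\[
V_j(y):=-\alpha_jy+\frac{(1-\beta_j)y^2}2-\frac{\gamma_jy^3}3.
\]
By \eqref{tweedie}, the function $\sqrt{p_j}\,e^{V_j/2}$ has derivative $\frac12(f_j-q_j)\sqrt{p_j}\,e^{V_j/2}$. It tends to $0$ at $+\infty$, since $p_j\le1$. Integrating over $(0,\infty)$ and applying the Cauchy--Schwarz inequality,
\[
4p_j(0)\le\Delta_{2,X_j}\int_0^\infty e^{V_j(y)}\,dy.
\]
The left side is bounded away from $0$. The substitution $y=w/\gamma_j$ and Laplace's method give
\[
\gamma_j^2\log\int_0^\infty e^{V_j(y)}\,dy\to\max_{w\ge0}\left(\frac{w^2}{2v}-\frac{w^3}3\right)=\frac1{6v^3},
\]
which proves \eqref{goal}.
\end{proof}

\section{High-Degree Estimators}

When $n$ is much larger than $1/\delta$, the second term in Theorem~\ref{ineq} dominates. We determine its constant at every signal-to-noise ratio.

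\begin{theorem}\label{high}
Let $s>0$, and let $u_s$ be as in \eqref{us}. As $\delta\to0$ and $n\delta\to\infty$,
\[
\Lambda_n(\delta)=\left(\pi s\tanh\left(\frac{u_s}2\right)+o(1)\right)\sqrt{\frac{2n}\delta}.
\]
\end{theorem}

By Lemma~\ref{zero}, a very small gap in high degree clears the zeros of $M$ from a long rectangle around the real axis. The next proposition gives the largest linear gap that such a rectangle allows, and the one after it supplies matching inputs.

\begin{prop}\label{strip}
Let $X_j\in\SK$ and $T_j\to\infty$. Suppose that, for each $A>0$ and all large $j$, the function $M_j$ has no zero with $|\re z|\le AT_j$ and $|\im z|\le T_j$. Then
\[
\limsup_jT_j^2\Delta_{1,X_j}\le\frac{\pi^2s^2}2\tanh^2\left(\frac{u_s}2\right).
\]
\end{prop}
\begin{proof}
See Appendix~\ref{appstrip}.
\end{proof}

\begin{prop}\label{binom}
Fix $0<u<u_s$. There are a constant $c_0>0$ and finitely supported inputs $X_\delta\in\SK$, defined for all small $\delta$, such that $\Delta_{1,X_\delta}\ge\delta$, $\tv(X_\delta)^2\ge c_0\delta$, and
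\[
\log\frac1{\Delta_{n,X_\delta}}\ge\left(\pi s\tanh\left(\frac u2\right)-o(1)\right)\sqrt{\frac{2n}\delta}\qquad\text{as }\delta\to0\text{ and }n\delta\to\infty.
\]
\end{prop}
\begin{proof}
See Appendix~\ref{appbinom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{high}]
Letting $u\uparrow u_s$ in Proposition~\ref{binom} gives the lower bound. For the upper bound, let $\delta_j\to0$ and $n_j\delta_j\to\infty$. Suppose that, for some $\tau'>0$, there are $X_j\in\SK$ with
\[
\Delta_{1,X_j}\ge\delta_j\qquad\text{and}\qquad\log\frac1{\Delta_{n_j,X_j}}\ge2\tau'\sqrt{\frac{n_j}{\delta_j}}.
\]
Fix $0<\tau<\tau'$ and set $T_j=\tau/\sqrt{\delta_j}$, so that $T_j\to\infty$ and $T_j=o(\sqrt{n_j})$. If $M_j$ has a zero with $|\re z|\le AT_j$ and $|\im z|\le T_j$, then Lemma~\ref{zero} with $\rho=(A+1)T_j$ gives
\[
\frac{\tau'}\tau\le1+\eta(A+1)+C_\eta(A+1)^2\frac{T_j}{\sqrt{n_j}}.
\]
For a small enough $\eta$, this fails for all large $j$. Hence Proposition~\ref{strip} applies. Since $T_j^2\Delta_{1,X_j}\ge\tau^2$, letting $\tau\uparrow\tau'$ yields $2\tau'\le\sqrt2\,\pi s\tanh(u_s/2)$, as required.
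\end{proof}

\section{A Stability Theorem for All Degrees}

Together, the two constructions show that the exponent in Theorem~\ref{ineq} has the right order in every degree $n\ge2$.

\begin{theorem}\label{main}
There are constants $C,\delta_0>0$, depending only on $s$ and $B$, such that for all $n\ge2$ and $0<\delta\le\delta_0$,
\[
\frac1C\left(\frac1\delta+\sqrt{\frac n\delta}\right)\le\Lambda_n(\delta)\le C\left(\frac1\delta+\sqrt{\frac n\delta}\right).
\]
The same holds if the constraint $\Delta_{1,X}\ge\delta$ in \eqref{Lam} is replaced by $\tv(X)^2\ge\delta$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{ineq}. Since $\Delta_{n,X}\le\Delta_{2,X}$, Proposition~\ref{airy} gives $\Lambda_n(\delta)\ge e_s/(2\delta)$ for all $n\ge2$ and small $\delta$. Proposition~\ref{binom} with $u=u_s/2$ gives constants $A,C$ such that $\Lambda_n(\delta)\ge\sqrt{n/\delta}/C$ whenever $\delta$ is small and $n\delta\ge A$. If $n\delta<A$, then $\sqrt{n/\delta}\le\sqrt A/\delta$ and the first bound suffices.

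For the last statement, \eqref{tweedie} shows that $\Delta_{1,X}=\BE[(p'(Y)/p(Y)+Y/v)^2]$. This is the Fisher information of $Y$ relative to $\calN(0,v)$. Pinsker's inequality and the Gaussian logarithmic Sobolev inequality therefore give $\tv(X)^2\le v\Delta_{1,X}/4$, and the upper bound follows. For the lower bound, repeat the previous paragraph with the inputs $X_{\delta/c_0}$ of Propositions~\ref{airy} and~\ref{binom}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{zero}}\label{appzero}

We use the minimum modulus theorem \cite[Chapter I, Theorem 11]{Levin}. Let $g$ be holomorphic on $|z|\le2er$, with $g(0)=1$ and $|g|\le e^A$, and let $0<\kappa<1$. Then $\log|g|\ge-(2+\log\frac{3e}{2\kappa})A$ on $|z|\le r$, outside a family of discs whose radii sum to at most $4\kappa r$.

Let $\ell$ be any real number with $\Delta_{n,X}\le e^{-2\ell}$. We must bound $\ell$, and we may assume that $\ell\ge9\rho^2$.

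Let $q\in\SP_n$ attain \eqref{gap}. Then $\|q(Y)\|_2\le\sqrt s$, so $\|q\|_{L^2(\varphi)}\le C$. Expanding in Hermite polynomials shows that differentiation has norm $\sqrt n$ on $\SP_n\subset L^2(\varphi)$. Taylor's formula then gives
\[
\|q(\cdot+iy)\|_{L^2(\varphi)}\le\sum_{k\ge0}\frac{|y|^k}{k!}\|q^{(k)}\|_{L^2(\varphi)}\le Ce^{|y|\sqrt n}.
\]
Define
\[
G(z):=e^{-3z^2/4}\left(M'(z)-q(z)M(z)\right),\qquad I(y):=\|G(\cdot+iy)\|_{L^2(\BR)}.
\]
By \eqref{basic}, $|G(x+iy)|\le e^{3y^2/4-x^2/4}(\sqrt s+|q(x+iy)|)$. Hence $I(y)\le Ce^{y^2+|y|\sqrt n}$. On the real line,
\[
I(0)^2=\int_\BR e^{-3x^2/2}M^2(f-q)^2\,dx\le\sqrt{2\pi}\,\Delta_{n,X}\le\sqrt{2\pi}\,e^{-2\ell}.
\]

The entire function $G$ has Gaussian decay in every horizontal strip. Shifting the contour and applying Plancherel's theorem, we get $I(y)^2=\int|\widehat G(\xi)|^2e^{-2y\xi}\,d\xi$, where $\widehat G$ is the unitary Fourier transform. Thus $\log I$ is convex. Interpolating between $0$ and $\pm\sqrt\ell$ gives
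\[
\log I(y)\le C-\ell+2|y|\sqrt\ell+|y|\sqrt n\qquad\text{for }|y|\le3\rho.
\]
Now let $|z-z_0|\le\eta\rho$. The value $|G(z)|^2$ is at most the average of $|G|^2$ over the disc of radius $\eta\rho$ about $z$. Also, $|e^{3z^2/4}|\le e^{3\rho^2}$. Therefore
\begin{equation}\label{small}
\log|M'(z)-q(z)M(z)|\le-\ell+6\rho\sqrt\ell+(|\im z_0|+2\eta\rho)\sqrt n+C_\eta\rho^2.
\end{equation}

Apply the minimum modulus theorem to $M/M(0)$, with $r=2\rho$, $\kappa=\eta/40$, and $A=C\rho^2$. The diameters of the exceptional discs sum to less than $\eta\rho$. Hence some circle $\Gamma$ about $z_0$, of radius at most $\eta\rho$, avoids all of them, and $\log|M|\ge-C_\eta\rho^2$ on $\Gamma$. By the argument principle,
\[
1\le\frac1{2\pi i}\oint_\Gamma\left(\frac{M'}M-q\right)dz\le\rho\max_\Gamma\frac{|M'-qM|}{|M|}.
\]
Combining this with \eqref{small} and $6\rho\sqrt\ell\le\eta\ell+9\rho^2/\eta$, we obtain
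\[
(1-\eta)\ell\le(|\im z_0|+2\eta\rho)\sqrt n+C_\eta\rho^2.
\]
Since $|\im z_0|\le\rho$, the lemma follows on replacing $\eta$ by $\eta/4$.

\section{The Linear Gap of Nearly Gaussian Inputs}\label{applocal}

The three propositions share the following computation of $\Delta_{1,X}$.

\begin{lemma}\label{local}
Let $\sup_j\BE[X_j^6]<\infty$, $T_j\to\infty$, and $\kappa>0$. Suppose that, uniformly for $|y|\le\kappa T_j$,
\begin{equation}\label{expand}
f_j(y)=a_j+b_jy+\frac{c_jy^2}{T_j}+O\left(\frac{1+|y|^3}{T_j^2}\right),
\end{equation}
where $(a_j,b_j,c_j)\to(a,b,c)$. Then the conclusions of Lemma~\ref{conv} hold, and
\[
T_j^2\Delta_{1,X_j}\to\frac{2c^2}{(1-b)^2}.
\]
If $c\neq0$, then also $\liminf_jT_j\tv(X_j)>0$.
\end{lemma}
\begin{proof}
The hypothesis of Lemma~\ref{conv} follows from \eqref{expand}. Let $r_j$ be $f_j$ minus the quadratic in \eqref{expand}. Use \eqref{expand} when $|Y_j|\le\kappa T_j$, and use $1\le|Y_j|/(\kappa T_j)$ otherwise. Since $\|f_j(Y_j)\|_6\le\|X_j\|_6$, we get
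\[
\|r_j(Y_j)\|_2^2\le\frac C{T_j^4}\,\BE\left[1+Y_j^6+f_j(Y_j)^2Y_j^4\right]=O(T_j^{-4}).
\]
Hence $T_j\sqrt{\Delta_{1,X_j}}=|c_j|\min_{q\in\SP_1}\|Y_j^2-q(Y_j)\|_2+O(1/T_j)$, and Lemma~\ref{conv} gives the limit.

On $[-1,1]$, equations \eqref{tweedie} and \eqref{expand} show that $\log p_j$ is a quadratic plus $c_jy^3/(3T_j)+O(T_j^{-2})$. If $c\ne0$, its distance from $\SP_2$ in $L^1[-1,1]$ is therefore at least a constant times $1/T_j$. The logarithm of the Gaussian density with the mean and variance of $Y_j$ lies in $\SP_2$. This density and $p_j$ are both bounded below on $[-1,1]$, uniformly in large $j$. So their $L^1$ distance is also at least a constant times $1/T_j$.
\end{proof}

The next lemma adjusts a family of examples so that its variance is exactly $s$.

\begin{lemma}\label{calib}
Let $J\subset(0,1)$ be a compact interval with $s/v$ in its interior, and let $c,\tau:J\to(0,\infty)$ be continuous. For large integers $m$ and $b\in J$, let $X_{m,b}$ be an input whose variance is continuous in $b$, and set $T=\tau(b)\sqrt m$. Suppose that for some $\kappa>0$, uniformly in $m$ and $b$,
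\[
p(y)=O\big(e^{-\kappa y^2}\big)\ \text{ on }\BR,\qquad f(y)=by+\frac{c(b)y^2}T+O\left(\frac{1+|y|^3}{T^2}\right)\ \text{ for }|y|\le\kappa T.
\]
Then there is a $c_0>0$ such that, for each small $\delta$, we can choose $m$ and $b$ for which $X_\delta:=X_{m,b}-\BE[X_{m,b}]$ lies in $\SK$ and satisfies $\Delta_{1,X_\delta}\ge\delta$ and $\tv(X_\delta)^2\ge c_0\delta$. As $\delta\to0$, these choices satisfy $b\to s/v$ and $\delta T^2\to2v^2c(s/v)^2$.
\end{lemma}
\begin{proof}
The moments of $X$ are fixed linear combinations of those of $Y$, so the bound on $p$ makes each of them uniformly bounded. Lemma~\ref{local} therefore applies along every sequence with $m\to\infty$ and $b$ convergent. By dominated convergence, each moment of $X_{m,b}$ tends to that of $\calN(0,b/(1-b))$, uniformly over $b\in J$.

By the intermediate value theorem, there are $b_m\to s/v$ such that $X_{m,b_m}$ has variance $s$ for all large $m$. Its sixth central moment tends to $15s^3<B$. By Lemma~\ref{local}, its linear gap is asymptotic to $2v^2c(s/v)^2/T^2$, and hence to a positive constant divided by $m$. Take the largest $m$ for which this gap is at least $\delta$. The gap is then asymptotic to $\delta$, and the bound on $\tv$ follows from Lemma~\ref{local}.
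\end{proof}

\section{Proof of Proposition~\ref{airy}}\label{appairy}

The Airy function is positive on $[0,\infty)$, is bounded by $1$ in absolute value on $\BR$, and satisfies \cite[(9.10.13)]{DLMF}
\begin{equation}\label{lap}
\int_\BR e^{tr}\Ai(r)\,dr=e^{t^3/3}\qquad(t>0).
\end{equation}

\paragraph{The input.} Fix $J$ as in Lemma~\ref{calib}. Let $b\in J$ and let $T=\sqrt m$ be large. All estimates below are uniform in $b$. Set
\[
\lambda=1-b,\qquad\alpha=(2T)^{-1/3},\qquad x_0=-\frac{b^2T}2,\qquad x_1=2\lambda T.
\]
Let $X_{m,b}$ have density proportional to
\begin{equation}
e^{x^2/2+bTx}\Ai\left(\frac{x-x_0}\alpha\right),\qquad x_0\le x\le x_1.
\end{equation}
Write $t=\alpha(y+bT)$ and $t_1=\alpha(x_1+bT)$. One checks that $x_1=x_0+\alpha t_1^2$. The substitution $x=x_0+\alpha r$ shows that $M(y)$ is a constant multiple of $e^{x_0y+t^3/3}g(t)$, where
\[
g(t):=e^{-t^3/3}\int_0^{t_1^2}e^{tr}\Ai(r)\,dr.
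\]
Up to an additive constant, $x_0y+t^3/3$ equals $by^2/2+y^3/(6T)$. Hence, for some $Z>0$,
\begin{equation}\label{pf}
p(y)=Ze^{-T^2W(y/T)}g(t),\qquad f(y)=q(y)+\alpha\frac{g'(t)}{g(t)},
\end{equation}
where
\[
W(w):=\frac{\lambda w^2}2-\frac{w^3}6,\qquad q(y):=by+\frac{y^2}{2T}.
\]

\paragraph{The central interval.} Let $H$ be the set of $y$ with $2\le t\le t_1-1$. It is a subinterval of $[-bT,x_1]$, and its endpoints are within $O(T^{1/3})$ of $-bT$ and $x_1$. By \eqref{lap},
\[
1-g(t)=e^{-t^3/3}\int_{r\notin[0,t_1^2]}e^{tr}\Ai(r)\,dr,\qquad -g'(t)=e^{-t^3/3}\int_{r\notin[0,t_1^2]}(r-t^2)e^{tr}\Ai(r)\,dr.
\]
Let $y\in H$. The range $r<0$ contributes at most $e^{-t^3/3}/t$ to the first expression and at most $(t^{-2}+t)e^{-t^3/3}$ to the second, in absolute value.

On the range $r>t_1^2$, both $e^{-(t_1-t)r}$ and $re^{-(t_1-t)r}$ are decreasing. Also, $\int_0^\infty e^{t_1r}\Ai(r)\,dr\le2e^{t_1^3/3}$. So this range contributes at most $2e^{-D}$ and $2t_1^2e^{-D}$, respectively, where
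\[
D:=\frac{t^3-t_1^3}3+(t_1-t)t_1^2=\frac{(t_1-t)^2(t+2t_1)}3\ge\frac{2t_1}3.
\]
Since $t_1\to\infty$ and $\alpha t_1^2=O(T)$, we conclude that on $H$
\begin{equation}\label{err}
|1-g(t)|\le\frac12,\qquad|f(y)-q(y)|\le CT\left(e^{-t^3/3}+e^{-D}\right).
\end{equation}
With $w=y/T$, direct expansion gives
\begin{equation}\label{ident}
\frac{t^3}3=\frac{T^2(w+b)^3}6,\qquad T^2W(w)+D=T^2W(2\lambda)+\frac{(y-x_1)^2}2.
\end{equation}
Integrating \eqref{pf} over $[-1,1]$ shows that $Z\le C$. As $W(w)\ge\lambda w^2/6$ for $w\le2\lambda$, we get $p(y)\le Ce^{-\lambda y^2/6}$ on $H$.

\paragraph{The tails.} The input takes values in $[-bT,x_1]$, and hence so does $f$. Integrating $p'/p=f-y$ outward from the endpoints of $H$ gives
\begin{equation}\label{tails}
\log p(y)\le o(T^2)-\begin{cases}T^2W(2\lambda)+(y-x_1)^2/2&\text{to the right of }H,\\ T^2W(-b)+(y+bT)^2/2&\text{to the left of }H,\end{cases}
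\end{equation}
where the $o(T^2)$ term does not depend on $y$. Thus $p(y)=O(e^{-\kappa y^2})$ on $\BR$ for some $\kappa>0$. After decreasing $\kappa$, \eqref{err} shows that $f-q$ is exponentially small in $T^2$ on $|y|\le\kappa T$. So Lemma~\ref{calib} applies with $c(b)=1/2$. It yields inputs $X_\delta$ with $b\to s/v$ and $\delta T^2\to v^2/2$.

\paragraph{The quadratic gap.} We have $\Delta_{2,X_{m,b}}\le\int(f-q)^2p$. On $H$, we bound the integrand by \eqref{pf}, \eqref{err}, and \eqref{ident}, using $e^{-2D}\le e^{-D}$. Outside $H$, we use \eqref{tails} and $|f-q|\le C(T+y^2)$. Since $W(2\lambda)=2\lambda^3/3$, the result is
\[
\Delta_{2,X_{m,b}}\le e^{-(E(b)-o(1))T^2},\qquad E(b):=\min\left\{\frac{2\lambda^3}3,\ \min_{-b\le w\le2\lambda}\left(W(w)+\frac{(w+b)^3}3\right)\right\}.
\]
The function $E$ is continuous and positive. This proves the proposition with $e_s=v^2E(s/v)/2$.

Finally, let $s\ge2$ and $b=s/v$, so that $\lambda=1/v$ and $b\ge2\lambda$. We check that the inner minimum is at least $2\lambda^3/3$.
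\begin{itemize}
\item If $0\le w\le2\lambda$, then $W(w)\ge0$ and $(w+b)^3/3\ge8\lambda^3/3$.
\item If $-b\le w\le-\lambda$, then $W(w)\ge W(-\lambda)=2\lambda^3/3$.
\item If $w=-r\lambda$ with $0\le r\le1$, then the sum divided by $\lambda^3$ is at least
\[
\frac{r^2}2+\frac{(2-r)^3}3\ge\frac{r^2}2+\frac13+(1-r)\ge\frac56.
\]
\end{itemize}
Hence $E(s/v)=2/(3v^3)$ and $e_s=1/(3v)$.

\section{Proof of Proposition~\ref{strip}}\label{appstrip}

For $\theta\in[0,1]$, define $\psi_\theta$ on $\BR$ by
\begin{equation}\label{psi}
\psi_\theta''(x)=\frac{e^x}{(1-\theta+\theta e^x)^2},\qquad\psi_\theta(0)=\psi_\theta'(0)=0.
\end{equation}
For $0<\theta<1$, we have $\theta(1-\theta)\psi_\theta(x)=\log(1-\theta+\theta e^x)-\theta x$. This is the cumulant generating function of a centered Bernoulli variable. If $\theta=1/(1+e^u)$, then
\begin{equation}\label{psival}
\psi_\theta''(0)=1,\qquad\psi_\theta'''(0)=\tanh(u/2),\qquad\psi_\theta(2u)=2u\sinh u.
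\end{equation}

\paragraph{A scaling limit.} Pass to a subsequence along which $T_j^2\Delta_{1,X_j}$ tends to its upper limit. The functions $U_j(z):=T_j^{-2}\log|M_j(T_jz)|$ are subharmonic on the whole plane. By \eqref{basic},
\begin{equation}\label{ridge}
U_j(x+iy)\le U_j(x),\qquad-\frac s{2T_j^2}\le U_j(x)\le\frac{x^2}2.
\end{equation}
Let $S$ be the strip $|\im z|<1$. On any bounded part of $S$, and for large $j$, the function $U_j$ is the real part of the holomorphic function $k_j(z):=T_j^{-2}\log M_j(T_jz)$, taken real on $\BR$.

By \eqref{ridge}, these real parts are locally bounded above and $k_j(0)\to0$. So, along a further subsequence, $k_j\to k$ locally uniformly on $S$, and the bounded sequence $f_j(0)$ converges. The limit satisfies
\begin{equation}\label{kb}
0\le k(x)\le x^2/2\qquad(x\in\BR),
\end{equation}
and hence $k(0)=k'(0)=0$.

Since $f_j(y)=T_jk_j'(y/T_j)$, Taylor's theorem gives \eqref{expand} with $b=k''(0)$ and $c=k'''(0)/2$. Each $Y_j$ has variance $v$, so Lemma~\ref{local} yields
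\begin{equation}\label{k3}
k''(0)=\frac sv,\qquad T_j^2\Delta_{1,X_j}\to\frac{v^2}2k'''(0)^2.
\end{equation}

\paragraph{Reflection.} We show that $\im k'\ge0$ on the upper half of $S$, adapting \cite[Lemma 1]{EF}. Fix $0<d<1$ and $A\ge1$. For large $j$, the function
\[
w_j(x+iy):=U_j(x+i(2d-y))-U_j(x+iy)
\]
is subharmonic near the rectangle $|x|\le A$, $0\le y\le d$. Indeed, its second term is harmonic there, and its first term is subharmonic even where the reflected point leaves $S$.

The function $w_j$ vanishes on the top side, and it is non-positive on the bottom side by \eqref{ridge}. On the open unit discs centered at $\pm A$, the function $(A+1)^2/2-U_j$ is harmonic and non-negative. Harnack's inequality and \eqref{ridge} therefore give $w_j\le C_dA^2$ on the vertical sides. Comparing with the harmonic function $\cosh x\cos y$, which is positive on the rectangle, we find
\[
w_j(x+iy)\le\frac{C_dA^2\cosh x}{\cosh A\,\cos1}.
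\]
Take $\max(0,2d-1)<y<d$. Letting $j\to\infty$ and then $A\to\infty$ gives $\re k(x+i(2d-y))\le\re k(x+iy)$. As $y\uparrow d$, we conclude that $\im k'=-\partial_y\re k\ge0$ at $x+id$.

\paragraph{A Bernoulli mixture.} The function $F(\zeta):=k'(\pi^{-1}\log\zeta)$ is holomorphic off $(-\infty,0]$, is real on $(0,\infty)$, and has non-negative imaginary part in the upper half-plane. By the Nevanlinna representation \cite[Chapter II]{Don}, any such function satisfies
\[
F'(\zeta)=a_0+\int_{[0,\infty)}\frac{d\mu(t)}{(\zeta+t)^2}
\]
for some $a_0\ge0$ and some positive measure $\mu$.

Put $\zeta=e^{\pi x}$, so that $k''(x)=\pi\zeta F'(\zeta)$. We have $\zeta=\psi_0''(\pi x)$, and $\zeta/(\zeta+t)^2=\theta^2\psi_\theta''(\pi x)$ for $\theta=1/(1+t)$. Since $k''(0)=s/v$, there is a probability measure $\nu$ on $[0,1]$ with
\[
k''(x)=\frac sv\int\psi_\theta''(\pi x)\,d\nu(\theta).
\]

\paragraph{The extremal problem.} Let $\bar\theta$ be the mean of $\nu$. By \eqref{psi}, $\psi_\theta''(x)$ is convex in $\theta$. Jensen's inequality gives
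\[
k''(x)\ge\frac sv\psi_{\bar\theta}''(\pi x)\qquad(x\in\BR).
\]
Equality holds at $x=0$, so the two sides have the same derivative there. That is, $k'''(0)=\pi(s/v)\psi_{\bar\theta}'''(0)$.

Integrating the inequality twice from $0$ and using \eqref{kb}, we get $\psi_{\bar\theta}(x)\le(v/s)x^2/2$ for all real $x$. This excludes $\bar\theta\in\{0,1\}$, for which $\psi_{\bar\theta}$ grows exponentially in one direction. Write $\bar\theta=1/(1+e^u)$ and take $x=2u$. By \eqref{psival}, $u\sinh u\le(1+1/s)u^2$, so $|u|\le u_s$. Therefore
\[
|k'''(0)|\le\frac{\pi s}v\tanh\left(\frac{u_s}2\right),
\]
and \eqref{k3} completes the proof.

\section{Proof of Proposition~\ref{binom}}\label{appbinom}

Let $\theta=1/(1+e^u)$. In the notation \eqref{psi}, the Kearns--Saul inequality \cite{KS,BK} states that
\begin{equation}\label{ks}
\psi_\theta(x)\le\frac{\sinh u}u\cdot\frac{x^2}2\qquad(x\in\BR).
\end{equation}

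\paragraph{The input.} Since $u<u_s$, we can choose $J$ as in Lemma~\ref{calib} so that $\beta:=\max_{b\in J}b\sinh(u)/u<1$. For $b\in J$ and a large integer $m$, set
\[
h=\sqrt{\frac b{m\theta(1-\theta)}},\qquad T=\frac\pi h.
\]
Let $X_{m,b}$ take the values $x_l=h(l-m\theta)$, for $0\le l\le m$, with probabilities proportional to
\begin{equation}
e^{x_l^2/2}\binom ml\theta^l(1-\theta)^{m-l}.
\end{equation}
Then $M(y)=M(0)\exp(bh^{-2}\psi_\theta(hy))$. By \eqref{ks} and $M(0)\le1$, we have $p(y)\le e^{-(1-\beta)y^2/2}$. By \eqref{psival}, for $|y|\le T$,
\[
f(y)=\frac bh\psi_\theta'(hy)=by+\frac{\pi b\tanh(u/2)}2\cdot\frac{y^2}T+O\left(\frac{|y|^3}{T^2}\right).
\]
Thus Lemma~\ref{calib} yields inputs $X_\delta$ with
\begin{equation}\label{Tdelta}
\delta T^2\to\frac{\pi^2s^2}2\tanh^2\left(\frac u2\right).
\end{equation}

\paragraph{The gap in degree $n$.} Up to an additive constant, $f(y)$ equals
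\begin{equation}\label{four}
\frac{mh}2\tanh\left(\frac{hy-u}2\right)=m\int_0^\infty\frac{\sin(\omega(y-u/h))}{\sinh(T\omega)}\,d\omega,
\end{equation}
by the classical formula $\int_0^\infty\sin(\omega x)/\sinh(T\omega)\,d\omega=\frac\pi{2T}\tanh\frac{\pi x}{2T}$.

Fix $\sigma>1$, and let $\varphi_\sigma$ be the density of $\calN(0,\sigma^2)$. Constants below may depend on $u$ and $\sigma$. Since $|X_{m,b}|\le mh\le CT$, we have $M(y)\le e^{CT|y|}$. Completing the square gives $p\le e^{CT^2}\varphi_\sigma$.

Let $\mu=\sigma^2\omega^2$. By the generating function of the Hermite polynomials, the squared distance in $L^2(\varphi_\sigma)$ from $e^{i\omega y}$ to the complex polynomials of degree at most $n$ is the Poisson tail
\[
\sum_{l>n}e^{-\mu}\frac{\mu^l}{l!}\le\min\left(1,\ \mu\sum_{l\ge n}e^{-\mu}\frac{\mu^l}{l!}\right).
\]
This also bounds the squared distance from $\sin(\omega(y-u/h))$ to $\SP_n$. If $\omega\le\sqrt n/\sigma^2$, then $\mu\le n/\sigma^2$. The Chernoff bound then shows that the tail is at most $\mu e^{-2\epsilon n}$, for some $\epsilon=\epsilon(\sigma)>0$.

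Apply Minkowski's integral inequality to \eqref{four}, splitting the integral at $\sqrt n/\sigma^2$. For large $T$, since $m=O(T^2)$,
\begin{align*}
\sqrt{\Delta_{n,X_\delta}}&\le e^{CT^2}m\left(\sigma e^{-\epsilon n}\int_0^\infty\frac{\omega\,d\omega}{\sinh(T\omega)}+\int_{\sqrt n/\sigma^2}^\infty\frac{d\omega}{\sinh(T\omega)}\right)\\
&\le e^{CT^2}\left(e^{-\epsilon n}+e^{-T\sqrt n/\sigma^2}\right).
\end{align*}
When $\delta\to0$ and $n\delta\to\infty$, we have $T=o(\sqrt n)$ by \eqref{Tdelta}. Hence $\log(1/\Delta_{n,X_\delta})\ge(2/\sigma^2-o(1))T\sqrt n$. The inputs do not depend on $\sigma$, so we may let $\sigma\downarrow1$. Substituting \eqref{Tdelta} finishes the proof.

\end{document}
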